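# Set Expressions over Joins: A Dichotomy for Estimating Per-Key Query Cardinalities from Small Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A query optimizer needs the number of distinct keys in the result of a query, but can often read only a sample of each table. Small samples are known to suffice for unions, intersections and differences of key columns. In this paper we determine how far this extends. We consider tables with a shared key field, and arbitrary queries that accept or reject each key according to its own tuples, comparing values only for equality. The error is measured in the worst case, relative to a bound $n$ on the number of keys, and a key may have any number of tuples.

We prove a dichotomy. If a nonconstant query is a set expression over join queries, its optimal error at sampling rate $P\le 1/4$ is $n^{-\Theta(P^k)}$ up to constant factors, where $k$ is an integer that we call the width of the query. For every other nonconstant query, no estimator improves on the guess $n/2$, at any rate $P<1$. The proof combines a new estimator for joins with a structure theorem: such a query is a set expression if and only if only boundedly many single-tuple deletions can change its answer on a key.

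## 1 Introduction

Suppose that two very large tables, $T_1(f,v)$ and $T_2(f,v)$, list the products $v$ that each customer $f$ has viewed and bought, possibly with repetitions. Each row is sampled independently with probability $P$. We would like to use the samples to count the customers who:

1. viewed something but bought nothing;
2. bought a product that they also viewed;
3. viewed a product that they did not buy.

These are the cardinalities of $\pi_f(T_1)\setminus\pi_f(T_2)$, $\pi_f(T_1\cap T_2)$ and $\pi_f(T_1\setminus T_2)$, where $\pi_f$ is the projection on the key $f$.

Cohen, Katzir and Yehezkel [3], motivated by query optimization, studied questions of the first kind, namely set expressions over the key columns of sampled tables. An optimizer also meets joins, nested subqueries and negation. Which of these can be handled by sampling, and at what rate?

This paper answers the question for *per-key queries*. Such a query $\varphi$ decides on each key from the set of tuples that carry this key, and its decision does not change when values are renamed. It need not be expressible in any particular query language. Let $R(\varphi,n,P)$ be the smallest worst-case expected error of an estimator on inputs with at most $n$ keys, divided by $n$. The constant guess $n/2$ shows that $R\le 1/2$. Precise definitions appear in Section 3.

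**Theorem 1.** *Let $\varphi$ be a nonconstant per-key query.*

*(a) If $\varphi$ is a set expression over join queries, then there are an integer $k\ge1$, the width of $\varphi$, and constants $c_1,c_2>0$ depending only on $\varphi$, such that for all $n\ge2$ and $0<P\le1/4$,*
$$\tfrac1{32}\,(8n)^{-8P^k}\;\le\;R(\varphi,n,P)\;\le\;c_1\,n^{-c_2P^k}.$$
*The upper bound holds for all $0<P\le 1$.*

*(b) Otherwise, $R(\varphi,n,P)=1/2$ for every $n\ge1$ and every $0<P<1$.*

Thus, among per-key queries, set expressions over joins are exactly the queries that can be estimated from samples. If a 99% sample gives any advantage over guessing, then a vanishing sampling rate gives a vanishing error. For fixed $\varepsilon\le1/64$ and large $n$, the least rate that achieves error $\varepsilon$ is
$$\Theta\Big(\big(\log(1/\varepsilon)/\log n\big)^{1/k}\Big).$$
The first question above has width 1, the second has width 2, and the third falls under part (b).

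The proof has two main ingredients.

- **An estimator for joins.** The witnesses of a join share tuples, so they are not sampled independently, and the analysis of the classical unseen-species estimators does not apply. We give each position of the join its own sample. The expected output is then controlled at complex sampling rates, in a region whose angle is inversely proportional to $k$. This allows us to extrapolate from small rates to rate 1.
- **A structure theorem.** A query that can be estimated has only boundedly many pivotal tuples per key. We show that such a query can be evaluated by a bounded number of searches for patterns of at most $k$ tuples, where $k$ is exactly the exponent in the lower bound. It follows that the query is a set expression.

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 presents the estimator. Section 5 treats arbitrary per-key queries and derives Theorem 1. Section 6 gives examples, and Section 7 concludes. The proofs are in the Appendix.

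## 2 Related Work

Sketches for set expressions usually read the entire input; see, for example, [4]. McGregor et al. [12] study sketches that see only a sample. The MTS sketch [3] combines sampling with set expressions by means of a Good–Turing correction. Its analysis identifies the unseen probability mass with the fraction of unseen keys, and these can differ when frequencies are unequal. We make no assumption on frequencies and do not use that analysis.

Sampling estimators for relational algebra go back to Hou, Özsoyoğlu and Taneja [8]. Obstacles to sampling over joins are described in [2]. Charikar et al. [1] show that a small sample cannot give a small relative error even for one distinct count, which is one reason to measure the error additively.

The additive problem for a single column is well understood. Extrapolation in the sample size originates with Good and Toulmin [7]. Valiant and Valiant [18] and Wu and Yang [19] show that the critical rate is inversely logarithmic in the population size. Polyanskiy and Wu [15] show that the optimal normalized error for a stream of length $N$ is $N^{-\frac12\min\{P/(1-P),1\}}$ up to logarithmic factors. Several populations are treated in [16]. Complex analysis was applied to the closely related population recovery problem in [13, 14], and our Lemma 7 adapts the construction of [14]. These works concern frequency counts, without joins on further fields. Particular graph parameters have also been estimated from samples, including the number of components [11] and the matching size [9].

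The closest analogues of our structure theorem are due to Friedgut [6] and Rossman [17]. Friedgut shows that a monotone graph property with a coarse threshold is approximated by the containment of small subgraphs. Rossman shows that a first-order query that is preserved under homomorphisms of finite structures is a union of conjunctive queries. Our theorem has a worst-case hypothesis and an exact conclusion, and assumes neither monotonicity nor definability. One step of its proof is a deletion-only variant of the small-block sensitivity bound of Kenyon and Kutin [10]. To our knowledge, neither the dichotomy nor the optimal sampling rate for joins was previously known.

## 3 Preliminaries: Per-Key Queries and Deletion Sensitivity

Fix finitely many tables $T_1,T_2,\dots$. Each has the key field and between $0$ and $a$ further fields, where $a\ge1$. The further fields take values in a countably infinite domain. We omit the key and write a *tuple* as $T_i(v_1,v_2,\dots)$. A *record* is a finite set of tuples.

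An input has at most $n$ keys, and each key $x$ has a record $D_x$. Every tuple of $D_x$ occurs in the input, together with $x$, an arbitrary positive number of times. Each occurrence is sampled independently with probability $P$. The estimator receives the sample, $n$ and $P$. Our algorithm ignores the order of the input. Our lower bounds use a uniformly random order, so that only the sampled multiset matters.

A *per-key query* is a function $\varphi$ from records to $\{0,1\}$ that satisfies $\varphi(\emptyset)=0$ and is invariant under permutations of the domain, which we call *renamings*. Its cardinality and optimal error are
$$n_\varphi=\sum_x\varphi(D_x),\qquad R(\varphi,n,P)=\inf_{\widehat n}\ \sup_{\text{inputs}}\ \frac{\mathbb E\,|\widehat n-n_\varphi|}{n},$$
where the infimum is over all randomized estimators. Some restriction like the shared key is needed: in $\pi_f(T_1(f,v)\bowtie T_2(v))$, a single unsampled row of $T_2$ can change the answer for every key.

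A *join query* is an existentially quantified conjunction of one or more atoms $T_i(v_1,v_2,\dots)$ and any number of conditions $v\ne v'$ on their variables. All atoms refer to the same key. A *set expression* is a query that is equivalent to a combination of finitely many join queries by $\cup$, $\cap$ and $\setminus$. When the tables have no further fields, these are the set expressions of [3].

A tuple $e\in D$ is *pivotal* in $D$ if $\varphi(D\setminus\{e\})\ne\varphi(D)$. The *deletion sensitivity* $s(\varphi)$ is the supremum, over all records, of the number of pivotal tuples. A pivotal tuple of a join query lies in every witness, so a join query with $h$ atoms has sensitivity at most $h$. Hence every set expression has finite sensitivity.

## 4 Cardinality Estimation of Set Expressions over Joins with Sampling

### 4.1 Search Trees

A *$k$-search* is a finite or infinite list of sequences $(e_1,\dots,e_k)$ of tuples. A sequence may repeat a tuple, so it can represent any nonempty set of at most $k$ tuples. The *answer* on a record $D$ is the first sequence whose tuples all belong to $D$, or "none".

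A *$(k,d)$-tree* performs $k$-searches, each chosen according to the earlier answers, and outputs 0 or 1. It performs at most $d$ searches, whatever answers it receives. It *computes* $\varphi$ if its output on every record $D$ is $\varphi(D)$.

A set expression over $d$ join queries with at most $k$ atoms each has a $(k,d)$-tree: for each join query, list all of its possible witnesses. This remains true if the joins use arbitrary conditions, such as $v<v'$. Nothing in this section uses invariance under renaming.

### 4.2 Running a Tree on a Sample

**Procedure 1** (one run of a $(k,d)$-tree on one key, at rate $t$)

1. Obtain $dk$ independent samples $W_{\ell,i}$ of the occurrences of the key, each at rate $t$, for $1\le \ell\le d$ and $1\le i\le k$.
2. Run the tree. Answer its $\ell$-th search by the first sequence that satisfies $e_i\in W_{\ell,i}$ for every $i$, or by "none".
3. Return the output of the tree.

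If $t\le P/(dk)$, step 1 can be simulated from the given sample. An occurrence should lie in at least one $W_{\ell,i}$ with probability $t'=1-(1-t)^{dk}\le P$. We keep each sampled occurrence with probability $t'/P$, and draw its membership vector conditioned on being nonzero.

At $t=1$ the procedure returns $\varphi(D)$. We therefore run it at several small rates and extrapolate.

### 4.3 The Estimator

Define
$$q=\Big(\frac{P}{4dk}\Big)^k,\qquad J=\Big\lceil\frac{\ln n}{12}\Big\rceil,\qquad t(\tau)=\frac{4\tau^{1/k}}{(1+\tau^{1/k})^2}.$$
Note that $t(1)=1$, and that $t(\tau)\le P/(dk)$ for $0<\tau\le q$. For $1\le j\le J$, let
$$\tau_j=\frac{jq}{J},\qquad w_j=1-\tau_j,\qquad \alpha_j=(1-w_j^2)\prod_{i\ne j}\frac{w_i(1-w_iw_j)}{w_i-w_j}.\tag{1}$$

**Algorithm 1** (estimating $n_\varphi$ using a $(k,d)$-tree for $\varphi$)

(a) For each key $x$ in the sample and each $j\le J$, run Procedure 1 at rate $t(\tau_j)$. Call the result $o_{x,j}$.

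(b) Compute $g_x=\sum_{j}\alpha_j\tau_j^{\,d}\,o_{x,j}$.

(c) Return $\widehat n=\sum_x g_x$.

**Theorem 2.** *Suppose that a $(k,d)$-tree computes $\varphi$ and that $\varphi(\emptyset)=0$. For all $n\ge2$ and $0<P\le1$, on every input with at most $n$ keys, Algorithm 1 satisfies*
$$\frac{\mathbb E\,|\widehat n-n_\varphi|}{n}\le 2^d\,n^{-q/24}+18\,n^{-1/4}.$$

As in [3], the keys can also be subsampled. For $2\le u\le n$, retain each key independently with probability $u/n$, compute $J$ from $u$, and multiply the result by $n/u$. The bound then holds with $u$ in place of $n$ on the right-hand side.

## 5 Estimating the Cardinality of Any Per-Key Query

In Sections 5.1 and 5.2, $\varphi$ is a nonconstant per-key query with $s=s(\varphi)<\infty$. In particular, $s\ge1$.

### 5.1 The Width of a Query

Let $C$ be a finite set of values. A *$C$-petal* is a nonempty record $H$ in which every tuple has a value outside $C$. Its values outside $C$ are called *private*. A *copy* of $H$ is its image under a renaming that fixes every value of $C$. Petals that are copies of each other have the same *type*.

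For any record $Y$, let $Y+H$ be the union of $Y$ with a copy of $H$ whose private values do not appear in $Y$. Let $Y+mH$ be the result of $m$ such additions. Up to renaming, these records depend neither on the chosen copies nor on the order of the additions.

Let $\partial H$ denote the sum of $s|H|$ copies of each nonempty proper subset of $H$. We call $H$ *essential* if there is a record $Y$ such that
$$\varphi(Y+\partial H+H)\ne\varphi(Y+\partial H).$$
In words, a complete copy of $H$ can matter even when incomplete copies are plentiful. Such a copy can be recognized in a sample only if all its tuples survive.

The *width* $k$ of $\varphi$ is the largest size of an essential petal, over all $C$. If there is no essential petal, the width is 1. We show in Appendix B that $k\le s$.

### 5.2 A Search Tree of Optimal Width

Let $D[C]$ be the set of tuples of $D$ whose values all lie in $C$. For a set $L$ of values, let $D-L$ be the set of tuples of $D$ that have no value in $L$. Put $M=s^2+as$. The next procedure finds a set $L$ of bounded size and evaluates $\varphi(D-L)$.

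**Procedure 2** (one round on a record $D$, given $C$)

1. Find $D[C]$, using one search for each possible tuple over $C$.
2. Set $L=\emptyset$. Let $\mathcal H$ be the set of all types of $C$-petals with at most $k$ tuples.
3. Try to collect $M$ copies in $D$ of every type in $\mathcal H$, using one search per copy. The private values of each copy must avoid $L$ and the private values of the copies already collected in this attempt.
4. If a search fails, remove its type from $\mathcal H$, add the private values of the collected copies to $L$, discard these copies, and return to step 3.
5. Otherwise, let $X$ be the union of the collected copies. Return $L$ and the bit $\varphi(D[C]\cup X)$.

Lemma 4 below provides an integer $\rho$, depending only on $s$ and $a$, such that among pairwise disjoint sets $L$, at most $\rho$ satisfy $\varphi(D-L)\ne\varphi(D)$.

**Algorithm 2** (computing $\varphi(D)$ by $k$-searches)

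(a) Set $C=\emptyset$.

(b) Repeat $2\rho+1$ times: run Procedure 2, store the returned bit, and add $L$ to $C$.

(c) Return the majority of the stored bits.

**Theorem 3.** *Let $\varphi$ be a nonconstant per-key query with finite sensitivity $s$ and width $k$. Algorithm 2 is a $(k,d)$-tree that computes $\varphi$, where $d$ depends only on $s$ and the tables.*

**Theorem 4.** *A per-key query is a set expression if and only if its deletion sensitivity is finite.*

### 5.3 Lower Bounds

**Theorem 5.** *If a per-key query $\varphi$ has $s(\varphi)=\infty$, then $R(\varphi,n,P)=1/2$ for all $n\ge1$ and $0<P<1$.*

**Theorem 6.** *If a nonconstant per-key query $\varphi$ has finite sensitivity and width $k$, then $R(\varphi,n,P)\ge\frac1{32}(8n)^{-8P^k}$ for all $n\ge1$ and $0<P\le1/4$.*

Theorem 1 now follows. For part (a), we run Algorithm 1 on the tree of Algorithm 2. Theorems 2 and 3 give the upper bound, with $c_1=2^d+18$ and $c_2=(4dk)^{-k}/24$, and Theorem 6 gives the lower bound. Part (b) follows from Theorems 4 and 5.

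## 6 Examples

For a join query without $\neq$ conditions, the width can be read from the syntax. Call the query *minimal* if no atom can be dropped without changing its meaning. Call two atoms *adjacent* if they share a variable other than the key.

**Proposition 7.** *The width of a minimal join query without $\ne$ conditions is the number of atoms in its largest connected component.*

| Keys to be counted | Optimal error, up to constant factors ($P\le1/4$) |
|---|---|
| $\pi_f(T_1)\setminus\pi_f(T_2)$ | $n^{-\Theta(P)}$ |
| $\pi_f(T_1\cap T_2)$ | $n^{-\Theta(P^2)}$ |
| $\exists u,v,w:\ T_3(u,v)\wedge T_3(v,w)\wedge T_3(w,u)$ | $n^{-\Theta(P^3)}$ |
| $\pi_f(T_1\setminus T_2)$ | $1/2$ |
| more distinct values in $T_1$ than in $T_2$ | $1/2$ |

The first query depends only on which tables appear in the record. When $|H|\ge2$, every table of $H$ already appears in $\partial H$, so the width is 1. The next two rows follow from Proposition 7. For the last two rows, consider the record $\{T_1(v),T_2(v):1\le v\le m\}$. All $m$ tuples of $T_2$ are pivotal, so the sensitivity is infinite.

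## 7 Conclusions

We classified the per-key queries by the sampling rate needed to estimate their cardinality. Set expressions over joins need a rate of order $(\log n)^{-1/k}$, where $k$ is the width. For all other per-key queries, sampling is useless in the worst case.

We did not determine the constant in the exponent $\Theta(P^k)$, and the depth of Algorithm 2 is a very large function of the sensitivity. Algorithm 1 stores the sampled tuples of the retained keys, so it is not a fixed-size sketch. Finally, the characterization relies on comparing values only for equality. On an ordered domain, Algorithm 1 also handles queries such as "the earliest tuple belongs to $T_1$", and a classification for that setting remains open.

## Appendix

### A. Analysis of Algorithm 1

Fix a key, its record $D$, and the multiplicities of its tuples. Let $F(t)$ be the probability that Procedure 1 returns 1 at rate $t$. This is a polynomial in $t$, so it is defined for complex $t$ as well, and $F(1)=\varphi(D)$.

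**Lemma 1.** *If $\operatorname{Re}\tau>0$, then $|F(t(\tau))|\le(|\tau|/\operatorname{Re}\tau)^d$, where $\tau^{1/k}$ is the principal root.*

*Proof.* Consider one search, and give its $k$ samples separate rates
$$t_i=\cosh^{-2}(z_i/2)=1-\tanh^2(z_i/2),\qquad |\operatorname{Im}z_i|<\pi/2.$$
A real $z_i$ gives a rate in $(0,1]$, and $|1-t_i|<1$ throughout the strip. Only finitely many answers are possible on $D$. Let $V(z_1,\dots,z_k)$ be the vector of their probabilities. Its entries are polynomials in the $t_i$, so $V$ is analytic and bounded, with a bound that may depend on $D$.

Suppose first that only $z_i$ is nonreal, and condition on the other $k-1$ samples. This leaves a list of candidate sequences. List their distinct $i$-th tuples that lie in $D$, in order of first appearance. The answer is determined by the first of these tuples that belongs to the $i$-th sample. Let $0=m_0<m_1<\dots<m_h$ be their cumulative multiplicities, and let $\xi=1-t_i$. The conditional probabilities are $\xi^{m_{j-1}}-\xi^{m_j}$ for $1\le j\le h$, and $\xi^{m_h}$ for "none". Their absolute values sum to at most
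$$|1-\xi|\,\frac{1-|\xi|^{m_h}}{1-|\xi|}+|\xi|^{m_h}\le\frac{|1-\xi|}{1-|\xi|}=\frac1{|\cosh(z_i/2)|^2-|\sinh(z_i/2)|^2}=\frac1{\cos(\operatorname{Im}z_i)}.$$
Averaging over the other samples gives $\|V\|_1\le1/\cos(\operatorname{Im}z_i)$.

We next use the convexity argument familiar from the tube theorems of several complex variables. For $y\in(-\pi/2,\pi/2)^k$, let
$$N(y)=\sup_{b\in\mathbb R^k}\|V(b+\mathrm iy)\|_1.$$
Given $b,y,y'$ and a linear functional $\Lambda$ of norm 1 on $\ell_1$, the function
$$\zeta\mapsto\Lambda\big(V(b+\mathrm iy+\zeta(y'-y))\big)$$
is bounded and analytic on $0\le\operatorname{Im}\zeta\le1$. Its modulus is at most $N(y)$ on the lower boundary line and at most $N(y')$ on the upper one. By Hadamard's three-lines theorem, $N\le\max\{N(y),N(y')\}$ on the segment from $y$ to $y'$.

For $|\theta|<\pi/(2k)$, the point $(\theta,\dots,\theta)$ is the average of the $k$ points that have one coordinate $k\theta$ and all other coordinates zero. Hence
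$$\|V(z,\dots,z)\|_1\le 1/\cos(k\operatorname{Im}z)\qquad\text{for }|\operatorname{Im}z|<\pi/(2k).$$

Different searches use independent samples. Thus $F$ is a sum, over the accepting branches of the tree, of products of answer probabilities. Summing absolute values from the leaves to the root bounds $|F|$ by $\cos^{-d}(k\operatorname{Im}z)$. Finally, take $z=-(\ln\tau)/k$. Then $\cosh^{-2}(z/2)=t(\tau)$ and $\cos(k\operatorname{Im}z)=\operatorname{Re}\tau/|\tau|$. ∎

The next lemma is classical interpolation with a Blaschke product.

**Lemma 2.** *Let $G$ be analytic and bounded on $|w|<1$. The coefficients in Eq. (1) satisfy $|\alpha_j|\le9^J$ and*
$$\Big|G(0)-\sum_j\alpha_jG(w_j)\Big|\le e^{-qJ/2}\sup|G|.$$

*Proof.* Let $B(w)=\prod_j(w_j-w)/(1-w_jw)$, which has modulus 1 on the unit circle. Integrating $G(w)/(wB(w))$ over circles whose radius tends to 1 gives
$$\Big|\frac{G(0)}{B(0)}+\sum_j\frac{G(w_j)}{w_jB'(w_j)}\Big|\le\sup|G|.$$
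We have $-B(0)/(w_jB'(w_j))=\alpha_j$ and $B(0)=\prod_j(1-jq/J)\le e^{-qJ/2}$, which proves the error bound. Since $1-w_iw_j\le(i+j)q/J$,
$$|\alpha_j|\le\prod_{i\ne j}\frac{i+j}{|i-j|}=\frac{(J+j)!}{2\,j!\,j!\,(J-j)!}\le3^{J+j}\le9^J.\qquad∎$$

*Proof of Theorem 2.* On a key with no sampled tuple, Procedure 1 would return $\varphi(\emptyset)=0$. We may therefore regard $\widehat n$ as a sum over all keys of the input.

For a key $x$, let $G(w)=(1-w)^dF(t(1-w))$. If $|w|<1$, then $\tau=1-w$ satisfies $|\tau|^2<2\operatorname{Re}\tau$. Lemma 1 therefore gives $|G(w)|\le2^d$. Moreover, $G(0)=\varphi(D_x)$ and $\mathbb E\,g_x=\sum_j\alpha_jG(w_j)$. By Lemma 2,
$$|\mathbb E\,g_x-\varphi(D_x)|\le2^de^{-qJ/2}\le2^dn^{-q/24},\qquad |g_x|\le J9^J\le18^J\le18n^{1/4}.$$
The $g_x$ are independent, so the standard deviation of $\widehat n$ is at most $18n^{3/4}$. Adding the total bias proves the theorem.

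When keys are subsampled, the bias per key is at most $2^du^{-q/24}$ and the variance is at most $(n^2/u)(18u^{1/4})^2$. This proves the remark after the theorem. ∎

### B. Analysis of Algorithm 2

Throughout, $\varphi$ is a per-key query with $1\le s=s(\varphi)<\infty$.

**Lemma 3 (shrinking).** *Let $K\subseteq D$, and let $B_1,\dots,B_m$ be sets of tuples. There is a record $D'$ with $K\subseteq D'\subseteq D$ and $|D'\setminus K|\le ms$ such that $\varphi(D'\setminus B_i)=\varphi(D\setminus B_i)$ for all $i$.*

*Proof.* Start with $D'=D$. While $|D'\setminus K|>ms$, some tuple of $D'\setminus K$ is pivotal in none of the records $D'\setminus B_i$. Delete it. ∎

The case $m=1$, $B_1=\emptyset$ says that $\varphi(D)$ can be preserved by keeping $K$ and at most $s$ other tuples. We call this *shrinking $D$ around $K$*.

**Lemma 4.** *There is an integer $\rho$, depending only on $s$ and $a$, with the following property. For every record $D$ and all pairwise disjoint sets of values $L_1,L_2,\dots$, at most $\rho$ indices $i$ satisfy $\varphi(D-L_i)\ne\varphi(D)$.*

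*Proof.* Call $B\subseteq D$ a *block* of $D$ if $\varphi(D\setminus B)\ne\varphi(D)$. Define $b_0=0$ and $b_j=s+2s(s+1)b_{j-1}$. We first show by induction that no record has more than $b_j$ pairwise disjoint blocks of size at most $j$. This is clear for $j=0$.

Suppose that $D$ has $m>b_j$ such blocks $B_1,\dots,B_m$. We may take them to be minimal. Choose $e_i\in B_i$ and let $B_i^-=B_i\setminus\{e_i\}$, so that $\varphi(D\setminus B_i^-)\ne\varphi(D\setminus B_i)$.

Draw a uniformly random sequence of $s+1$ distinct indices. Fix a position in the sequence and condition on its index $i$. Starting from either $D\setminus B_i^-$ or $D\setminus B_i$, delete the sets $B_l^-$ of the other $s$ indices, one at a time. In each step the next index is uniform among at least $m-s$ candidates. By the induction hypothesis, at most $b_{j-1}$ of them change $\varphi$. Over all positions, starting records and steps, the probability of any change is at most
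$$\frac{2s(s+1)b_{j-1}}{m-s}<1.$$
Take a sequence with no change, and delete all its sets $B_i^-$ from $D$. Its $s+1$ tuples $e_i$ are all pivotal in the resulting record, a contradiction.

Now suppose that $\varphi(D-L_i)\neq\varphi(D)$ for $i=1,\dots,m$, where $m\ge1$. Let $B_i$ be the set of tuples of $D$ with a value in $L_i$. Apply Lemma 3 with $K=\emptyset$ to the sets $\emptyset,B_1,\dots,B_m$. We obtain a record $D'$ of size at most $2ms$ in which every $B_i\cap D'$ is a block.

A tuple lies in at most $a$ of these blocks. Their total size is therefore at most $2ams$, and at least $m/2$ of them have size at most $j=4as$. Each of these small blocks meets at most $aj$ blocks, counting itself. Hence at least $m/(2aj)$ of them are pairwise disjoint, and we may take $\rho=2aj\,b_j$. ∎

**Lemma 5 (absorption).** *For every record $Y$ and every $C$-petal $H$, the value $\varphi(Y+mH)$ is the same for all $m\ge s|H|$.*

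*Proof.* Let $\emptyset=H_0\subset H_1\subset\dots\subset H_h=H$ add one tuple at a time. Consider a record $Y+m_1H_1+\dots+m_hH_h$ with $m_j>s$. Deleting the tuple $H_j\setminus H_{j-1}$ from any one of the $m_j$ copies gives the same record up to renaming. These $m_j$ tuples are distinct, because each has a private value. They cannot all be pivotal, so none is. Thus one copy of $H_j$ can be replaced by a copy of $H_{j-1}$ without changing $\varphi$.

Start from $Y+mH$ with $m\ge sh$. For $j=h,h-1,\dots,1$, apply this replacement until exactly $s$ copies of $H_j$ remain. The result is $Y+sH_1+\dots+sH_h$, which does not depend on $m$. ∎

It follows that $k\le s$. Indeed, let $H$ be essential, with the corresponding record $Y$. Deleting one tuple of the added copy of $H$ from $Y+\partial H+H$ leaves $Y+\partial H$ and at most one extra copy of a proper subset of $H$. By Lemma 5, the value of this record is $\varphi(Y+\partial H)$. So all $|H|$ tuples are pivotal.

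**Lemma 6.** *Let $\mathcal H$ be a set of types of $C$-petals with at most $k$ tuples. Suppose that:*

*(i) every $C$-petal $H\subseteq D$ with $|H|\le k$ has its type in $\mathcal H$;*

*(ii) $X\subseteq D$ is a union of $M=s^2+as$ copies of each type in $\mathcal H$, and all these copies have pairwise disjoint sets of private values.*

*Then $\varphi(D)=\varphi(D[C]\cup X)$.*

*Proof.* Shrink $D$ around $D[C]\cup X$. At most $s$ other tuples remain, and they contain private values of at most $as$ of the copies. Let $X'$ be the union of all the other copies, and let $A=D[C]\cup X'$.

Shrink the resulting record again, now around $A$. We obtain $\varphi(D)=\varphi(A\cup Z)$, where $Z\subseteq D\setminus A$ contains no private value of $X'$. Thus either $Z$ is empty, or $Z$ is a $C$-petal and $A\cup Z=A+Z$.

The record $A$ is the sum of $D[C]$ and at least $s^2\ge sk$ copies of each type in $\mathcal H$. By Lemma 5, $\varphi(A)=\varphi(D[C]\cup X)$. It remains to show that $\varphi(A+Z)=\varphi(A)$ when $Z$ is nonempty.

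We prove by induction on $|H|$ that $\varphi(A'+H)=\varphi(A')$ for every nonempty $H\subseteq Z$ and every record $A'$ obtained from $A$ by adding $C$-petals. If $|H|\le k$, then the type of $H$ is in $\mathcal H$ by (i), and Lemma 5 applies. If $|H|>k$, then
$$\varphi(A'+H)=\varphi(A'+\partial H+H)=\varphi(A'+\partial H)=\varphi(A').$$
The first and third equalities follow by applying the induction hypothesis to the petals of $\partial H$, one at a time. The second holds because $H$ is not essential. Taking $H=Z$ and $A'=A$ completes the proof. ∎

*Proof of Theorem 3.* In Procedure 2, the number $\nu$ of types is bounded in terms of $|C|$, $s$ and the tables. There are at most $\nu+1$ attempts, each with at most $M\nu$ searches, and $|L|\le M\nu^2ka$. These bounds hold whatever the answers are. Since there are $2\rho+1$ rounds, the depth is bounded as claimed.

Once a type is removed from $\mathcal H$, each of its copies in $D$ has a private value in $L$. Therefore, at the end of a round, $D-L$ satisfies condition (i) of Lemma 6. The set $L$ is disjoint from $C$ and from the private values of $X$. Hence $D-L$ satisfies condition (ii), and $(D-L)[C]=D[C]$. The returned bit is thus $\varphi(D-L)$.

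The sets $L$ of different rounds are disjoint. By Lemma 4, at most $\rho$ of the $2\rho+1$ bits differ from $\varphi(D)$. ∎

### C. Queries of Finite Sensitivity Are Set Expressions

*Proof of Theorem 4.* One direction was noted in Section 3, and the zero query is a set expression. Let $\varphi$ be nonconstant, with finite sensitivity $s$.

Let $K(D)$ be the set of tuples in the answers that the tree of Theorem 3 receives on $D$. Then $|K(D)|\le dk$. The tree receives the same answers on every record between $K(D)$ and $D$, so
$$K(D)\subseteq D'\subseteq D\ \Longrightarrow\ \varphi(D')=\varphi(D).\tag{2}$$

An *alternating chain* of length $m$ is a chain $\emptyset=D_0\subset D_1\subset\dots\subset D_m$ with $\varphi(D_i)=i\bmod2$. We claim that the length of such chains is bounded. Put $A_i=K(D_{2i-1})$ and $B_i=K(D_{2i})$. By Eq. (2), for $i<j$,
$$\varphi(A_i\cup B_j)=0\qquad\text{and}\qquad\varphi(A_j\cup B_i)=1.\tag{3}$$

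Let $V_i$ be the set of values in $A_i\cup B_i$, so that $|V_i|\le2dka$. The sunflower lemma [5] states that every sufficiently long sequence of sets of bounded size contains any prescribed number of members whose pairwise intersections all equal one set $C$. Apply it to the $V_i$. Up to renamings that fix $C$ pointwise, there are only boundedly many possible pairs $(A_i,B_i)$. So if $m$ is large, there are $i<j$ with $V_i\cap V_j=C$ and a bijection $V_i\to V_j$ that fixes $C$ pointwise and maps $(A_i,B_i)$ to $(A_j,B_j)$.

This bijection and its inverse combine into a renaming that exchanges the two pairs. It maps $A_i\cup B_j$ to $A_j\cup B_i$, contradicting Eq. (3). The claim follows.

Let $U_j$ accept $D$ if $D$ contains the last member of an alternating chain of length $j$. Given such a chain, set $D_0'=\emptyset$, and obtain $D_i'$ by shrinking $D_i$ around $D_{i-1}'$. This gives an alternating chain with $|D_j'|\le js$. Hence $U_j$ accepts $D$ exactly when $D$ contains a renaming of one of finitely many records. For $j\ge1$ these records are nonempty, so $U_j$ is a finite union of join queries.

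If $j$ is the largest index for which $U_j$ accepts $D$, then $\varphi(D)=j\bmod2$, since otherwise $D$ would extend the chain. Therefore
$$\varphi=(U_1\setminus U_2)\cup(U_3\setminus U_4)\cup\cdots,$$
and by the claim only finitely many terms are nonempty. ∎

### D. Lower Bounds

Suppose that two distributions on inputs have expected cardinalities that differ by at least $\gamma n$, and that the total variation distance between their samples is at most $\delta$. We may clip any estimator to $[0,n]$, and then its two expectations differ by at most $\delta n$. Consequently,
$$R(\varphi,n,P)\ge(\gamma-\delta)/2.\tag{4}$$

*Proof of Theorem 5.* Let $D$ have $m$ pivotal tuples. In the first input, each of the $n$ keys has the record $D$. In the second, each key independently loses one uniformly chosen pivotal tuple. Every tuple occurs once. Here $\gamma=1$.

For one key, the likelihood ratio of the second sample to the first is $Z/(m(1-P))$, where $Z$ is the number of pivotal tuples of $D$ that are missing from the sample. Under the first input, this ratio has mean 1 and variance $P/(m(1-P))$. Hence $\delta\le n\sqrt{P/(m(1-P))}$. Since $m$ can be arbitrarily large, Eq. (4) gives $R\ge1/2$. ∎

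**Lemma 7.** *For $0<p\le1/4$ and $n\ge1$, there are distributions $\mu_0,\mu_1$ on the nonnegative integers such that*
$$\mu_0(0)-\mu_1(0)\ge\tfrac18(8n)^{-8p},$$
*and the laws of $\operatorname{Bin}(r,p)$ for $r\sim\mu_0$ and for $r\sim\mu_1$ are within total variation distance $\frac12(8n)^{-3}$.*

*Proof.* Let $\lambda=6p\ln(8n)$, and define
$$A(w)=(1-w)^2e^{-\lambda/(1-w)}=\sum_{r\ge0}\beta_rw^r,\qquad\text{so that}\qquad A'(w)=-(2(1-w)+\lambda)\,e^{-\lambda/(1-w)}.$$
By the Cauchy–Schwarz inequality and Parseval's identity, the absolute values of the Taylor coefficients of any function $G$ analytic on the unit disk sum to at most $|G(0)|+1.3\sup|G'|$. On the disk, $\operatorname{Re}\frac1{1-w}>\frac12$. Thus $\sum_r|\beta_r|\le S$, where $S=2(4+\lambda)$. Also, $\sum_r\beta_r=\lim_{w\uparrow1}A(w)=0$.

Take the positive and negative parts of $\beta/S$, and add the same mass at $r=1$ to both to obtain distributions $\mu_0$ and $\mu_1$. Since $S\le8e^{\lambda/4}$,
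$$\mu_0(0)-\mu_1(0)=e^{-\lambda}/S\ge\tfrac18e^{-5\lambda/4}\ge\tfrac18(8n)^{-8p}.$$

The difference of the two binomial mixtures has the generating function $A(1-p+pw)/S$. At the points $1-p+pw$ with $|w|<1$, the exponential factor in $A$ and $A'$ has modulus at most $e^{-\lambda/(2p)}=(8n)^{-3}$. The same coefficient bound shows that the difference has $\ell_1$ norm at most $(8n)^{-3}$. ∎

*Proof of Theorem 6.* Let $p=P^k$. Each of the $n$ keys independently draws a number $r$ from $\mu_0$ in the first input distribution, and from $\mu_1$ in the second. We construct the data of the key so that, up to errors that can be made arbitrarily small:

- $\varphi$ takes one value when $r=0$ and the other value when $r\ge1$;
- the sample depends on $r$ only through a $\operatorname{Bin}(r,p)$ variable.

Lemma 7 then allows $\gamma=\frac18(8n)^{-8p}$ and $\delta=\frac n2(8n)^{-3}$ in the limit. Since $p\le1/4$, we have $\delta\le\gamma/2$. Eq. (4) gives $R\ge\gamma/4$, as required.

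*Case $k=1$.* Choose a record with a pivotal tuple $e$. Let $e$ occur $r$ times, and let every other tuple of the record occur once. Both properties hold exactly.

*Case $k\ge2$.* Let $H$ be an essential $C$-petal with $k$ tuples, and let $Y$ be the corresponding record. The function $r\mapsto\varphi(Y+\partial H+rH)$ is not constant, but by Lemma 5 it is eventually constant. After moving some copies of $H$ into $Y$, we may assume that its only change is between $r=0$ and $r=1$.

Give the key a fixed record $Y+\partial H$ and $r$ copies of $H$. For each nonempty proper subset of $H$, add an independent $\operatorname{Poisson}(\Lambda)$ number of further copies of that subset. Draw the private values of all copies outside the fixed record independently and uniformly from a finite set $\Omega$ that avoids $C$ and the values of the fixed record. As $|\Omega|\to\infty$, these values are distinct with probability tending to 1. When they are distinct, the further copies do not affect $\varphi$, by Lemma 5. This gives the first property.

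For each nonempty $H'\subseteq H$, let $N_{H'}$ count the copies outside the fixed record whose sampled part is exactly $H'$. The sample can be generated from these counts without knowing $r$, because the private values are independent and uniform. The count $N_H$ has the law $\operatorname{Bin}(r,P^k)$.

For a proper subset $H'$, we have $N_{H'}=Z_{H'}+E_{H'}$. Here $E_{H'}\le r$ comes from the $r$ complete copies, and $Z_{H'}$ is a Poisson variable with mean at least $\Lambda P^k$. The $Z_{H'}$ are independent of each other and of the complete copies, and their laws do not depend on $r$.

A bounded shift changes a Poisson law by a total variation distance that tends to 0 as the mean grows. So for each fixed $r$, omitting all the $E_{H'}$ changes the joint law of the counts by $o(1)$ as $\Lambda\to\infty$. By dominated convergence, the same holds after averaging over $r$. This gives the second property. We let first $|\Omega|$ and then $\Lambda$ tend to infinity. ∎

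### E. The Width of a Join Query

*Proof of Proposition 7.* Regard the atoms as a record $Q$ whose values are the variables. The query accepts $D$ exactly when there is a homomorphism from $Q$ to $D$, that is, a map on values that sends tuples to tuples. Minimality means that there is no homomorphism from $Q$ to a proper subset of $Q$. Let $h$ be the size of a largest component.

Let $H$ be a petal with $|H|>h$, and suppose that $Q$ maps into $Y+\partial H+H$. The image of each component uses only a proper subset of the added copy of $H$. This subset can be redirected to a copy in $\partial H$. Thus $Q$ maps into $Y+\partial H$, and $H$ is not essential. The width is therefore at most $h$, which also settles the case $h=1$.

For $h\ge2$, let $H$ be a largest component, $C=\emptyset$ and $Y=Q\setminus H$. The query accepts $Y+\partial H+H$. Suppose that it also accepts $Y+\partial H$. Since $H$ is connected, it maps either into $Y$ or into one copy of a proper subset of $H$. Together with the identity on $Y$, this yields a homomorphism from $Q$ to a proper subset of $Q$, contradicting minimality. Hence $H$ is essential, and the width is $h$. ∎
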